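# Extrapolating the Causal Bridge across the Levels of a Treatment Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a causal effect can be determined when a continuous confounder in $\mathbb R^d$ has an outcome proxy with small noise of size $\sigma$ and unknown distribution, while its treatment proxy takes only $K$ values. Completeness fails in this setting, and adjusting for the outcome proxy leaves an error of order $\sigma^2$. We introduce an *extrapolated bridge*, which combines the outcome regressions at the $K$ levels with signed weights computed from the observed distribution. Under a finite-order nondegeneracy condition, its worst-case error is within a constant factor of that of the best rule that knows the distributions of the confounder, the treatment and both proxies. For generic designs this error is of order $\sigma^{r+2}$, where $r$ is the largest integer with $\binom{d+r}{d}\le K$. An extra logarithmic factor can occur only when $\binom{d+r}{d}=K$. For a scalar confounder the exponent is $K+1$. When the noise law is unknown, the exponent cannot be improved even if the outcome is a known linear function of the confounder in expectation.

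## 1 Introduction

Proxy methods recover the effect of a treatment $X$ on an outcome $Y$ under an unobserved confounder $U$ by using a treatment proxy $Z$ and an outcome proxy $W$ [2, 3]. Their standard guarantee requires $Z$ to be complete for $U$. A categorical $Z$ is never complete for a continuous $U$, so this guarantee excludes proxies such as a diagnosis code or a few yes-or-no answers.

Meng et al. [1] recently examined the case in which $W$ is a low-noise measurement of $U$. They isolate a *generalized bridge* $b_0(W,x,z)$, whose dependence on $z$ prevents it from being a causal bridge. They remove this dependence by averaging, and bound the resulting residual in the bridge equation through the mutual information $I(U;Z\mid W,x)$.

The dependence of $b_0$ on $z$ is observable, however, and it reflects the confounding that remains after conditioning on $W$. This suggests a question: **how much of that confounding can be removed by extrapolating $b_0$ across $z$, and how many levels of $Z$ does a given accuracy require?** We answer it with matching upper and lower bounds on the error of the causal effect.

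**In summary:**

1. We construct the extrapolated bridge from observed distributions and the order of magnitude of the noise (Section 4).
2. We determine the best achievable error (Section 5). Specifically:
   - (a) We characterize it up to constants for each design, and show that the extrapolated bridge attains it (Theorem 1).
   - (b) We compute its order for generic designs, for every $d$ and $K$ (Theorem 2).
   - (c) We show that an unknown noise law alone forces the same exponent (Theorem 3).
3. We show that $n$ binary treatment proxies can give error $\sigma^{2^n+1}$, whereas $I(U;Z\mid W,x)=0$ leaves the error at $\sigma^2$ (Section 6).

## 2 Related Work

Identification through outcome and treatment bridges is developed in [2, 3]. A single proxy can suffice when its error mechanism is known and it has no direct effect on the outcome [4, 5]. Ghassami et al. [6] drop completeness and derive bounds from the existence of nonnegative bridges. We assume neither a bridge nor a known error mechanism, and $W$ may affect $Y$.

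We build on the small-noise expansions of Chesher [7]. Battistin and Chesher [8] computed the order-$\sigma^2$ bias caused by a mismeasured confounder. The closest work is that of Evdokimov and Zeleneev [9]. They use two values of an instrument to recover a regression on a mismeasured scalar with error $O(\sigma^3)$, or $O(\sigma^4)$ if the noise has zero third moment, assuming that the measurement does not affect the outcome. The idea of comparing regressions and density scores across two instrument values is theirs. They also give corrections of arbitrary order for models defined by moment conditions with a finite-dimensional parameter [10]. Our results give every order for a nonparametric causal effect, in every dimension, together with lower bounds. We know of no earlier result on the optimal order as a function of $K$.

Our weights are related to balancing weights for latent confounders [11] and to projections on higher-order scores [12]. The lower bound in Theorem 1 follows the duality principle of optimal recovery [13], and Proposition 1(b) rests on the identity behind Tweedie's formula [14].

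## 3 Background on Bridges and Low-Noise Proxies

Let $U,W\in\mathbb R^d$ and $Z\in\{1,\dots,K\}$, and let $X$ take finitely many values, at least two. We fix a treatment level $x$. The targets are
$$\theta=\mathbb E[Y(x)],\qquad \theta(w)=\mathbb E[Y(x)\mid W=w].$$

**Assumption 1 (A1)** (Negative Controls): $Y=Y(X)$ and $(Y(x),W)\perp(X,Z)\mid U$.

**Assumption 2 (A2)** (Lipschitz Outcome): $Y(x)$ is integrable, and $f(w,u)=\mathbb E[Y\mid x,W=w,U=u]$ is $C$-Lipschitz in $u\in\mathbb R^d$ for every $w$.

**Assumption 3 (A3)** (Smooth Design): $U$ has a $C^\infty$ density $\rho$ on $\mathbb R^d$, supported in $\{|u|\le R\}$. All probabilities $P(X=x',Z=z\mid U=u)$ are positive and $C^\infty$ on a neighborhood of $B=\{|u|\le R+1\}$.

We call the law of $(U,X,Z)$ the *design*, and write $\pi_z(u)=P(X=x,Z=z\mid U=u)$.

**Assumption 4 (A4)** (Low-Noise Outcome Proxy): $W=U+\sigma\varepsilon$, where $\varepsilon$ given $U=u$ has a density $k(u,\cdot)$ that is smooth in $u\in\mathbb R^d$. For every multi-index $\alpha$, including zero,
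$$|\partial_u^\alpha k(u,t)|\le A_\alpha\bar k(t),$$
where $\bar k$ has finite moments of all orders. The density $k$ may depend on $\sigma$, but these bounds may not.

The noise may be biased, skewed and heteroscedastic. The model $W=\Psi(U)+\sigma\varepsilon$ of [1, Corollary 1], with $\Psi$ a smooth diffeomorphism, takes this form after renaming $\Psi(U)$ as $U$. Our construction never uses $\Psi$.

**Assumption 5 (A5)** (Finite Order of Contact): For some $\ell\ge1$, the degree-$\ell$ Taylor polynomials of $1,\pi_1,\dots,\pi_K$ are linearly independent at every point of $B$.

A5 holds whenever these functions are analytic and linearly independent. Indeed, some $\ell$ works at each point, hence near that point, and $B$ is compact. For analytic designs, A5 therefore excludes only redundant levels of $Z$ and the existence of an exact treatment bridge, that is, a vector $q$ with $\sum_zq_z\pi_z\equiv1$.

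Under A1, the generalized bridge of [1] and the bridge used in their Theorem 3 are
$$b_0(w,x,z)=\mathbb E[Y\mid w,x,z],\qquad b(w,x)=\sum_zp(z\mid w,x)\,b_0(w,x,z).\tag{1}$$
That theorem bounds the mean absolute residual of $b$ in the equation $\mathbb E[Y\mid x,z]=\mathbb E[b(W,x)\mid x,z]$ by $CR\sqrt{2I(U;Z\mid W,x)}$.

Throughout, $\lesssim$ and $\asymp$ denote bounds that hold for all sufficiently small $\sigma$. Their constants may depend on the design, the bounds in A4 and fixed tuning constants. They do not depend on $\sigma$, $C$ or $f$.

## 4 The Extrapolated Bridge Function

**Weights from scores** We replace the probabilities in (1) by signed weights $\lambda_z$ with $\sum_z\lambda_z=1$. The aim is to make the weighted groups $\{X=x,Z=z\}$ resemble the whole population near $W=w$. We measure the mismatch by the observable quantities
$$\epsilon_\alpha=\sum_z\lambda_z\frac{\partial_w^\alpha p(w\mid x,z)}{p(w\mid x,z)}-\frac{\partial_w^\alpha p(w)}{p(w)}.$$
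Let $N_j=\binom{d+j}{d}$, and let $J_j(u)$ be the $N_j\times K$ matrix with entries $\partial^\alpha\pi_z(u)$ for $|\alpha|\le j$. Let $J'_j(u)$ be $J_j(u)$ without the row $\alpha=0$.

**Proposition 1** (Score Matching) *Assume A1–A4. Fix $j\ge0$ and a point $w$ with $\rho(w)>0$.*

*(a) With a constant that may depend on $w$,*
$$\Big|\sum_z\lambda_zb_0(w,x,z)-\theta(w)\Big|\lesssim C\sigma\Big(\sum_{1\le|\alpha|\le j}\sigma^{|\alpha|}|\epsilon_\alpha|+\sigma^{j+1}|\lambda|\Big).$$
*If $J_j(w)$ has rank $N_j$, then for small $\sigma$ the equations $\epsilon_\alpha=0$, $|\alpha|\le j$, are solvable. Their minimum-norm solution has error $O(C\sigma^{j+2})$.*

*(b) Suppose $W-U$ is Gaussian and independent of $U$, with any positive definite covariance. Then every solution of these equations has zero error whenever $f(w,\cdot)$ is a polynomial of degree at most $j$ on the support of $U$.*

The proof is in Appendix B.1. For $d=1$ and $K=2$, write $s_z=\partial_w\log p(w\mid x,z)$ and $s=\partial_w\log p(w)$. Matching first-order scores gives the linear extrapolation
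$$b_0(w,x,1)+(s-s_1)\,\frac{b_0(w,x,2)-b_0(w,x,1)}{s_2-s_1}.$$
The quotient here is the one used in [9] to recover the noise variance.

**Regularized weights** Exact matching can produce unbounded weights where $J_j$ loses rank or $\rho$ vanishes. To estimate $\theta$ we must also handle these points. Write
$$a(w)=p(w),\qquad a_z(w)=P(X=x,Z=z)\,p(w\mid x,z),\qquad H_q=\sum_zq_za_z-a.$$
Given an order $m$ and a scale $\tau$, at each $w$ with $a(w)>0$ we solve the ridge problem
$$q(w)=\operatorname*{arg\,min}_{q:\,H_q(w)=0}\ \sum_{|\alpha|\le m}\tau^{2|\alpha|}\big(\partial^\alpha H_q(w)\big)^2+\tau^{2m+2}|q|^2.\tag{2}$$
The *extrapolated bridge* is
$$b^\star(w,x)=\sum_z\frac{q_z(w)a_z(w)}{a(w)}\,b_0(w,x,z).$$
The constraint in (2) makes its weights sum to one. Like a causal bridge, $b^\star$ is averaged over $W$ to estimate $\theta$, although we do not require it to solve the bridge equation.

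## 5 Optimal Error for the Causal Effect

**Error for a given design** A *rule* maps the law of $(X,Z,W,Y)$ to a number. Fix the law of $(U,W,X,Z)$ and define
$$\Delta(\sigma)=\inf_{\text{rules}}\ \sup\ |\text{rule}-\theta|,$$
where the supremum is over outcome distributions satisfying A1 and A2. The rules in this infimum may use the true design and the true noise law. Define also
$$D_\sigma(u)=\min_{q\in\mathbb R^K}\ \max_{|v-u|\le\sigma}\Big|\sum_zq_z\pi_z(v)-1\Big|.$$
This measures how nearly a treatment bridge exists on a ball of radius $\sigma$.

**Theorem 1** (Optimality of the Extrapolated Bridge) *Assume A1–A5. Then*
$$\Delta(\sigma)\asymp C\sigma\,\mathbb E[D_\sigma(U)].$$
*Moreover, for any fixed $m\ge2\ell$ and any $\tau\asymp\sigma$,*
$$\big|\mathbb E[b^\star(W,x)]-\theta\big|\le\mathbb E\big|b^\star(W,x)-\theta(W)\big|\lesssim\Delta(\sigma).$$

The proof is in Appendix B.2. Knowing the latent distributions thus improves the worst-case error by at most a constant factor. The reason is that smoothing by the noise acts, to leading order, as a triangular map with unit diagonal on local Taylor coefficients. A combination of densities that nearly vanishes to high order after smoothing must also do so before smoothing.

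**Dependence on the number of levels** To define generic designs, add to each $\pi_z$ a polynomial of degree at most $r+2$ with small coefficients, compensating in the probabilities of another treatment level. A statement holds *generically* if, starting from any design satisfying A3, it holds for Lebesgue-almost every such perturbation.

**Theorem 2** (Order of the Optimal Error) *Assume A1–A4, and define $r$ by $N_r\le K<N_{r+1}$.*

*(a) Suppose A5 holds, $J_r$ has rank $N_r$ on the support of $\rho$, and $J'_{r+1}$ has rank $K$ at some point where $\rho>0$. Then $\Delta(\sigma)\asymp C\sigma^{r+2}$.*

*(b) Generically, A5 holds with $\ell=r+2$, and the following are true. If $K>N_r$, then $\Delta(\sigma)\asymp C\sigma^{r+2}$. If $K=N_r$, then*
$$C\sigma^{r+2}\lesssim\Delta(\sigma)\lesssim C\sigma^{r+2}\log(1/\sigma).$$
*In the latter case, the left side is the exact order if $\det J_r$ has no zero on the support of $\rho$. The right side is the exact order if $\det J_r$ has a zero where $\rho>0$.*

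The proof is in Appendix B.3. Up to the logarithm, a generic design needs the following numbers of levels.

| Error | $d=1$ | $d=2$ | $d=3$ | General $d$ |
|---|---|---|---|---|
| $\sigma^2$ | 1 | 1 | 1 | $1$ |
| $\sigma^3$ | 2 | 3 | 4 | $d+1$ |
| $\sigma^4$ | 3 | 6 | 10 | $\binom{d+2}{2}$ |
| $\sigma^5$ | 4 | 10 | 20 | $\binom{d+3}{3}$ |

**Removing the direct effect of $W$** The lower bound in Theorem 1 uses outcomes that depend directly on $W$ and vary on the scale $\sigma$, as A2 permits. If the noise law is unknown, neither feature is needed.

**Theorem 3** (Lower Bound with a Linear Outcome) *Take a design satisfying A3 for which $J'_{r+1}$ has rank $K$ at a point where $\rho>0$. Let $k_0$ be a smooth density with all moments finite and $|\partial^\alpha k_0|\le Ak_0$ for $|\alpha|\le r+2$, such as a product of logistic densities. There is $c>0$ such that, for all small $\sigma$, two models satisfying A1–A4 have the following properties.*

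1. *They give the same law of $(X,Z,W,Y)$.*
2. *In both, $Y\perp W\mid(U,X)$ and $\mathbb E[Y\mid x,U]=CU_1$.*
3. *Their values of $\theta$ differ by $cC\sigma^{r+2}$.*

*The first model has the given design and a noise density between $k_0/2$ and $3k_0/2$. The second has noise density $k_0$ and a design within $O(\sigma^{r+2})$ of the given one in every $C^n$ norm.*

The proof is in Appendix B.4. The rank condition holds generically, as shown in Appendix B.3.

## 6 Examples

**Several binary proxies** A vector of $n$ binary proxies has $2^n$ levels, and each level can contribute an order of accuracy.

**Corollary 1** (Logistic Proxies) *Assume A1–A4 with $d=1$. Let $X,Z_1,\dots,Z_n$ be binary and conditionally independent given $U$, each following a logistic regression on $U$. Suppose the slope for $X$ is nonzero and the slopes for $Z_1,\dots,Z_n$ have distinct subset sums. Then, with $Z=(Z_1,\dots,Z_n)$,*
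$$\Delta(\sigma)\asymp C\sigma^{2^n+1}.$$

One, two and three such proxies give errors of order $\sigma^3$, $\sigma^5$ and $\sigma^9$.

**Vanishing mutual information** When $I(U;Z\mid W,x)=0$, the bridge (1) has zero residual. Meng et al. [1] note that completeness forbids achieving this with an uninformative $Z$. The next result gives the cost for the causal effect.

**Corollary 2** (Zero Residual) *Assume A1–A4 with $k>0$, and let $P(X=x\mid U=u)$ be analytic and nonconstant on $B$. If $I(U;Z\mid W,x)=0$, then $\Delta(\sigma)\asymp C\sigma^2$.*

Both corollaries are proved in Appendix B.5. More generally, refining a valid proxy $Z$ can only increase $I(U;Z\mid W,x)$, by the chain rule, and can only decrease $\Delta$. The residual bound and the optimal causal error therefore order nested treatment proxies in opposite directions.

## 7 Conclusions

We determined how accurately a low-noise outcome proxy and a finite treatment proxy can reveal a causal effect. The optimal error is governed by the local approximate existence of a treatment bridge. Generically, its exponent increases each time $K$ reaches a number $\binom{d+r}{d}$. Extrapolating the generalized bridge attains this error without a model for the noise.

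**Limitations** *i*) The results concern population distributions. Estimating density derivatives and using signed weights will add sampling error, which we have not analyzed or tested numerically. *ii*) The bounds are asymptotic in $\sigma$, and their constants may grow quickly with $K$ and $d$. *iii*) The method requires joint observations of $(X,Z,W,Y)$, whereas [1] can use separate samples for $W$ and $Y$.

## Summary of Appendix Content

- **Section A:** Notation and three lemmas.
- **Section B:** Proofs of Proposition 1, Theorems 1–3 and Corollaries 1–2.

## A Local Approximation Lemmas

For a smooth function $G$, define its rescaled Taylor polynomial and the associated norm by
$$P_w^nG(s)=\sum_{|\alpha|\le n}\frac{\sigma^{|\alpha|}\partial^\alpha G(w)}{\alpha!}s^\alpha,\qquad \|G\|_{w,n}=\|P_w^nG\|,$$
where $\|P\|^2=\sum_\alpha|\partial^\alpha P(0)|^2$. The Leibniz rule gives $\|G_1G_2\|_{w,n}\lesssim\|G_1\|_{w,n}\|G_2\|_{w,n}$. Let $[G]_n$ be the largest supremum norm of a derivative of $G$ of order at most $n$. Set
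$$TG(w)=\int G(u)\,p(w\mid u)\,du=\int G(w-\sigma t)\,k(w-\sigma t,t)\,dt,$$
$$M_wG=\Big(\int(-t)^\alpha e^{-|t|^2}G(w-\sigma t)\,k(w-\sigma t,t)\,dt\Big)_{|\alpha|\le n}.$$
Finally, write $g_q=\sum_zq_z\pi_z-1$ and $G_q=\rho g_q$. Then
$$a=T\rho,\qquad a_z=T(\rho\pi_z),\qquad H_q=TG_q,\qquad [G_q]_n\lesssim1+|q|.$$

**Lemma 1** *Assume A4 and fix $n$. Let $G$ be smooth and compactly supported, and put $\xi=\sigma^{n+1}[G]_{n+1}$. Let $S$ be any of*
$$\|TG\|_{w,n},\qquad T|G|(w),\qquad\int(1+|t|)\,|G(w-\sigma t)|\,k(w-\sigma t,t)\,dt,\qquad|M_wG|.$$
*Then $S\lesssim\|G\|_{w,n}+\xi$ and $\|G\|_{w,n}\lesssim S+\xi$, uniformly in $w\in\mathbb R^d$ and in $G$.*

**Proof:** Let $P=P_w^nG$. For $|\alpha|\le n$, Taylor's theorem and A4 give
$$\big|\sigma^{|\alpha|}\partial^\alpha G(w-\sigma t)-(\partial^\alpha P)(-t)\big|\lesssim\xi(1+|t|)^{n+1},\qquad |k(w-\sigma t,t)-k(w,t)|\lesssim\sigma|t|\bar k(t).$$
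In the Leibniz expansion of $\sigma^{|\alpha|}\partial^\alpha TG$, every term with a derivative on $k$ carries an extra factor $\sigma$. Hence $S=S^0(P)+O(\sigma\|P\|+\xi)$. With $\mu(dt)=k(w,t)\,dt$, the four versions of $S^0(P)$ are
$$\Big|\Big(\int(\partial^\alpha P)(-t)\,d\mu\Big)_\alpha\Big|,\quad\int|P(-t)|\,d\mu,\quad\int(1+|t|)|P(-t)|\,d\mu,\quad\Big|\Big(\int(-t)^\alpha e^{-|t|^2}P(-t)\,d\mu\Big)_\alpha\Big|.$$
It suffices to show $S^0(P)\asymp\|P\|$, since the term $O(\sigma\|P\|)$ is then absorbed. The upper bounds follow from the moments of $\bar k$.

For the first version, $\int(\partial^\alpha P)(-t)\,d\mu$ equals $\partial^\alpha P(0)$ plus a combination of higher derivatives at zero with bounded coefficients. This linear map is triangular with unit diagonal, so its inverse is uniformly bounded.

For the other three, there is $\eta>0$ such that every $P$ of degree at most $n$ with $\|P\|=1$ satisfies
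$$\int\mathbf 1\{|P(-t)|e^{-|t|^2}\le\eta\}\,\bar k(t)\,dt\le\tfrac12.$$
Otherwise, take counterexamples with $\eta_i\to0$ and $P_i\to P\ne0$. Their indicators tend to zero outside the null set $\{t:P(-t)=0\}$, which contradicts dominated convergence.

We may scale $\bar k$ so that $k\le\bar k$. Then $|P(-t)|e^{-|t|^2}>\eta$ with $\mu$-probability at least $1/2$. The second and third versions are therefore at least $\eta/2$. The inner product of the fourth vector with the coefficient vector of $P$ is $\int P(-t)^2e^{-|t|^2}d\mu\ge\eta^2/2$, which gives the last bound. $\blacksquare$

**Lemma 2** *Assume A3 and A5, and fix $n\ge\ell$. Uniformly in $w\in B$ and $q\in\mathbb R^K$,*
$$\sigma^\ell(1+|q|)\lesssim\|g_q\|_{w,\ell}\asymp\|g_q\|_{w,n}\asymp\max_{|v-w|\le\sigma}|g_q(v)|\asymp\max_{|v-w|\le2\sigma}|g_q(v)|.$$
*Consequently $\sigma^\ell\lesssim D_\sigma(w)\le1$, and $D_\sigma(w)\lesssim D_\sigma(u)$ whenever $u,w\in B$ and $|u-w|\le\sigma$.*

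**Proof:** Let $e$ be the unit vector indexed by $\alpha=0$. The derivatives of $g_q$ at $w$ up to order $\ell$ form the vector $J_\ell(w)q-e$. By A5 and compactness its norm is $\gtrsim1+|q|$, which gives the first inequality.

The higher Taylor terms, and the Taylor remainder on the ball of radius $2\sigma$, are $O(\sigma^{\ell+1}|q|)=O(\sigma\|g_q\|_{w,\ell})$. The remaining comparisons follow from the equivalence of norms on polynomials of degree at most $\ell$.

Taking $q=0$ gives $D_\sigma\le1$. For the last claim, the ball of radius $\sigma$ about $w$ lies in the ball of radius $2\sigma$ about $u$. $\blacksquare$

**Lemma 3** *Assume A1–A4 and fix $n$. Let $a(w)>0$, $H_q(w)=0$ and $\lambda_z=q_za_z(w)/a(w)$. Then*
$$a(w)\Big(\sum_z\lambda_zb_0(w,x,z)-\theta(w)\Big)=\int\big(f(w,u)-f(w,w)\big)G_q(u)\,p(w\mid u)\,du.\tag{3}$$
*The absolute value of (3) is $\lesssim C\sigma F_{w,n}(q)$, where*
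$$F_{w,n}(q)=\|H_q\|_{w,n}+\sigma^{n+1}(1+|q|).$$

**Proof:** By A1, we may take as versions of the conditional expectations those given by
$$a_z(w)b_0(w,x,z)=\int f(w,u)\pi_z(u)\rho(u)p(w\mid u)\,du,\qquad a(w)\theta(w)=\int f(w,u)\rho(u)p(w\mid u)\,du.$$
Subtracting gives (3), because the term with $f(w,w)$ integrates to $f(w,w)H_q(w)=0$. By A2, the absolute value of (3) is at most $C\sigma$ times the third quantity in Lemma 1 for $G=G_q$. That lemma bounds this quantity through $\|G_q\|_{w,n}$, and then through $\|TG_q\|_{w,n}$. $\blacksquare$

## B Proofs

### B.1 Proof of Proposition 1

Put $q_z=\lambda_za(w)/a_z(w)$. Then $\partial^\alpha H_q(w)=a(w)\epsilon_\alpha$, and in particular $H_q(w)=0$.

(a) As $\sigma\to0$, $a(w)\to\rho(w)>0$ and $a_z(w)\to\rho(w)\pi_z(w)>0$. Hence $|q|\asymp|\lambda|\gtrsim1$, and Lemma 3 with $n=j$ gives the bound.

For $\beta\ne0$ we have $\int\partial_u^\beta k(w,t)\,dt=0$. The Leibniz rule and A4 therefore give $\partial^\alpha TG(w)\to\partial^\alpha G(w)$ for each fixed $G$. Thus the matrix $(\partial^\alpha a_z(w))$ converges to $(\partial^\alpha(\rho\pi_z)(w))$, which is $J_j(w)$ multiplied on the left by a triangular matrix with diagonal $\rho(w)$. If $J_j(w)$ has full row rank, the linear system for $\lambda$ converges to one of full row rank. Its minimum-norm solution then exists and stays bounded.

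(b) Let $\phi$ be the Gaussian density of $W-U$. For $|\alpha|\le j$,
$$0=\partial^\alpha H_q(w)=\int G_q(u)\,(\partial^\alpha\phi)(w-u)\,du.$$
The functions $u\mapsto(\partial^\alpha\phi/\phi)(w-u)$ span the polynomials of degree at most $j$. Hence (3) vanishes. $\blacksquare$

### B.2 Proof of Theorem 1

**Upper bound** Write $F_w=F_{w,m}$, and call $q$ feasible if $H_q(w)=0$. Since $\tau\asymp\sigma$, the solution $q(w)$ of (2) minimizes $F_w$ over feasible vectors up to a constant factor. We first show that
$$F_w(q(w))\lesssim\|\rho\|_{w,m}D_\sigma(w)+\sigma^{\ell+1}\qquad\text{for }w\in B\text{ with }a(w)>0.\tag{4}$$

Let $\bar a=\sum_za_z$. By A3, $\bar a\asymp a$. The vector $q^0=(a(w)/\bar a(w))\mathbf 1$ is feasible and bounded, so Lemma 1 gives
$$F_w(q^0)\lesssim\|\rho\|_{w,m}+\sigma^{m+1}.\tag{5}$$
This proves (4) when $\|\rho\|_{w,m}\le\sigma^{\ell+1}$.

Suppose instead that $\|\rho\|_{w,m}>\sigma^{\ell+1}$. Because $m>\ell$, remainders of order $\sigma^{m+1}$ can be absorbed, and Lemma 1 gives
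$$\|\bar a\|_{w,m}+\sigma^{m+1}\lesssim\|\rho\|_{w,m}\lesssim a(w)\lesssim\bar a(w).\tag{6}$$
Let $q^1$ attain $D_\sigma(w)$. Lemma 2 gives $\|g_{q^1}\|_{w,m}\lesssim D_\sigma(w)$ and $1+|q^1|\lesssim\sigma^{-\ell}$. By Lemma 1,
$$F_w(q^1)\lesssim\|\rho\|_{w,m}D_\sigma(w)+\sigma^{m+1-\ell}.$$
Put $\gamma=H_{q^1}(w)/\bar a(w)$. The vector $q^1-\gamma\mathbf 1$ is feasible, and by (6),
$$F_w(q^1-\gamma\mathbf 1)\le F_w(q^1)+|\gamma|\big(\|\bar a\|_{w,m}+\sqrt K\sigma^{m+1}\big)\lesssim F_w(q^1).$$
Since $m\ge2\ell$, this proves (4).

Next, apply Lemma 1 with the uniform density on the unit ball in place of $k$. This gives
$$\|\rho\|_{w,m}\lesssim\sigma^{-d}\int_{|u-w|\le\sigma}\rho(u)\,du+\sigma^{m+1}.$$
Combining Lemma 3, (4), the last claim of Lemma 2 and Fubini's theorem, we obtain
$$\int_Ba(w)\,|b^\star(w,x)-\theta(w)|\,dw\lesssim C\sigma\big(\mathbb E[D_\sigma(U)]+\sigma^{\ell+1}\big).$$

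For $w\notin B$, the function $G_{q^0}$ vanishes near $w$, so (5) holds with right side $\sigma^{m+1}$. Hence $|q(w)|\lesssim1$. By (3), these $w$ contribute at most a constant times
$$C\,\mathbb E\big[|W-U|\,\mathbf 1\{|W-U|\ge1\}\big]\lesssim C\sigma^{\ell+2}.$$
Since $\mathbb E[D_\sigma(U)]\gtrsim\sigma^\ell$, the total error is $\lesssim C\sigma\,\mathbb E[D_\sigma(U)]$. This also bounds $\Delta(\sigma)$.

**Lower bound** Let $n=2\ell+1$ and $\Omega=\{w:\rho(w)\ge\sigma^{\ell+1}\}$. We claim that
$$|M_wG_q|\gtrsim\rho(w)D_\sigma(w)\qquad\text{for all }w\in\Omega,\ q\in\mathbb R^K.\tag{7}$$
Put $P=P_w^{\ell+1}\rho$ and $Q=P_w^\ell g_q$. Then $\|P\|\ge\rho(w)\ge\sigma^{\ell+1}$ and $\|Q\|\gtrsim\sigma^\ell(1+|q|)$. It follows that
$$\|P_w^n\rho-P\|\lesssim\sigma\|P\|,\qquad\|P_w^ng_q-Q\|\lesssim\sigma\|Q\|.$$
The polynomial $P_w^nG_q$ is the product of $P_w^n\rho$ and $P_w^ng_q$, truncated at degree $n$. As $PQ$ has degree at most $n$,
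$$\|P_w^nG_q-PQ\|\lesssim\sigma\|P\|\|Q\|.$$
A product of nonzero polynomials is nonzero, so compactness of the unit spheres gives $\|PQ\|\gtrsim\|P\|\|Q\|$. Therefore
$$\|G_q\|_{w,n}\gtrsim\|P\|\|Q\|\gtrsim\sigma^n(1+|q|).$$
This absorbs the remainder in Lemma 1, so $|M_wG_q|\gtrsim\|P\|\|Q\|$. Lemma 2 gives $\|Q\|\gtrsim D_\sigma(w)$, and (7) follows.

For $w\in\Omega$, consider the component of $M_w\rho$ orthogonal to all the vectors $M_w(\rho\pi_z)$. Its length is $\min_q|M_wG_q|$. Let $\nu(w)$ be its unit direction, which is measurable in $w$. Define
$$h(w,u)=c\sigma\sum_{|\alpha|\le n}\nu_\alpha(w)\,s^\alpha e^{-|s|^2},\qquad s=\frac{u-w}{\sigma},$$
and set $h=0$ for $w\notin\Omega$. For a small constant $c$ depending only on $n$ and $d$, the function $h$ is 1-Lipschitz in $u$ and $|h|\le1$. For $w\in\Omega$,
$$\int h(w,u)G(u)\,p(w\mid u)\,du=c\sigma\,\nu(w)\cdot M_wG.$$
Taking $G=\rho\pi_z$ shows that $\mathbb E[h(W,U)\mid W,x,z]=0$ for every $z$. Taking $G=\rho$ and using (7),
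$$\mathbb E[h(W,U)]\gtrsim\sigma\int_\Omega\rho D_\sigma\ge\sigma\big(\mathbb E[D_\sigma(U)]-\operatorname{vol}(B)\,\sigma^{\ell+1}\big)\gtrsim\sigma\,\mathbb E[D_\sigma(U)].$$

Now let $Y(x)\in\{-C,C\}$ be generated from $(W,U)$ with mean $Ch$ in one model and $-Ch$ in another. Set all other potential outcomes to zero. In both models, $Y$ is uniform on $\{-C,C\}$ given $(W,X=x,Z)$, so the observed laws coincide. The targets are $\pm C\,\mathbb E[h]$. Every rule errs by at least $C\,\mathbb E[h]$ in one of the two models. $\blacksquare$

### B.3 Proof of Theorem 2

By Theorem 1, it suffices to estimate $\mathbb E[D_\sigma(U)]$.

**Two local bounds** Let $s(u)$ be the $N_r$-th singular value of $J_r(u)$. If $s(u)>0$, the equation $J_r(u)q=e$ has a solution with $|q|\le1/s(u)$. All derivatives of $g_q$ up to order $r$ then vanish at $u$, so
$$D_\sigma(u)\lesssim\min\{1,\ \sigma^{r+1}/s(u)\}.\tag{8}$$
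Under A5, Lemma 2 gives
$$D_\sigma(u)\gtrsim\inf_q\big\{\sigma^r|J_r(u)q-e|+\sigma^{r+1}|J_{r+1}(u)q-e|\big\}.\tag{9}$$
Near a point where $J'_{r+1}$ has rank $K$, we have $|J_{r+1}q-e|\gtrsim1+|q|$, and hence $D_\sigma\gtrsim\sigma^{r+1}$. Together with (8) and compactness of the support, this proves (a).

**Generic ranks** We use the parametric transversality theorem [15, Chapter 2]. It states that if a smooth family of maps is jointly transverse to a submanifold, then almost every member of the family is transverse to it. We also use the fact that the $n_1\times n_2$ matrices of rank $j$ form a submanifold of codimension $(n_1-j)(n_2-j)$.

For fixed $u$, the map from the perturbation coefficients to $J_{r+2}(u)$ is an affine bijection, and its determinant does not depend on $u$. Hence, generically, each of $J_r,J'_r,J_{r+1},J'_{r+1},J'_{r+2}$ is transverse to every rank stratum on a neighborhood of $B$.

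The set where $J'_{r+2}$ has rank below $K$ has codimension at least
$$N_{r+2}-K\ge N_{r+2}-N_{r+1}+1\ge d+1,$$
so it is empty. This is A5 with $\ell=r+2$. The set where $J'_{r+1}$ has rank below $K$ has codimension at least $N_{r+1}-K\ge1$, so it is null. Therefore $\mathbb E[D_\sigma(U)]\gtrsim\sigma^{r+1}$.

**Generic upper bounds** Suppose an $n_1\times n_2$ matrix with $n_1\le n_2$ has least singular value below $t$. Then one of its rows lies within $\sqrt{n_1}\,t$ of the span of the others. Within any bounded set, such matrices therefore have volume
$$O(t^{\,n_2-n_1+1}).\tag{10}$$

If $K>N_r$, (10) shows that the reciprocal of the least singular value is locally integrable. Integrating over the perturbation and over $u$ gives $\mathbb E[1/s(U)]<\infty$ generically. By (8), $\mathbb E[D_\sigma(U)]\lesssim\sigma^{r+1}$.

If $K=N_r$, consider a point where $J_r$ has corank $j\ge1$. Let $S(u)$ be the $j\times j$ Schur complement of a block of size $K-j$ that is invertible there. Transversality says that $S$ is a submersion near that point. Block inversion gives $\|J_r^{-1}\|\lesssim1+\|S^{-1}\|$. Applying (10) to $S$ and covering $B$ by finitely many neighborhoods, we get
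$$\operatorname{vol}\{u\in B:s(u)<t\}\lesssim t.$$
Then (8) gives $\mathbb E[D_\sigma(U)]\lesssim\sigma^{r+1}\log(1/\sigma)$. If $\det J_r$ has no zero on the support, part (a) applies.

**Necessity of the logarithm** Let $K=N_r$, and suppose $\det J_r$ vanishes at a point where $\rho>0$. Then $K\ge2$, since $\pi_1>0$. The submersion $S$ is an open map, so there are points of corank one arbitrarily near this point. They form a smooth hypersurface $\Gamma$.

The sets where $\operatorname{rank}J'_r<K-1$ or $\operatorname{rank}J_{r+1}<K$ have codimension at least two. Choose $u_0\in\Gamma$ outside both sets with $\rho(u_0)>0$.

For $v\in\Gamma$ near $u_0$, both $J_r(v)$ and $J'_r(v)$ have rank $K-1$. The first row of $J_r(v)$ is thus a combination of the other rows with bounded coefficients. It follows that $|J_r(v)q-e|\ge c_1>0$ for every $q$. For $u$ near $u_0$ at distance $\delta$ from $\Gamma$, we obtain
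$$|J_r(u)q-e|\ge c_1-c_2\delta|q|,\qquad|J_{r+1}(u)q-e|\ge c_3|q|-1,$$
with positive constants $c_2,c_3$. Use the first inequality when $|q|\le c_1/(2c_2\delta)$ and the second otherwise. For $\delta$ below a fixed $\delta_0$, (9) then gives
$$D_\sigma(u)\gtrsim\min\{\sigma^r,\ \sigma^{r+1}/\delta\}.$$
Integrating over $\sigma\le\delta\le\delta_0$ gives $\mathbb E[D_\sigma(U)]\gtrsim\sigma^{r+1}\log(1/\sigma)$. $\blacksquare$

### B.4 Proof of Theorem 3

We construct a perturbation that can be assigned either to the noise or to the design, with the same effect on the observed law.

**A differential operator** Choose a ball on which $\rho>0$ and $J'_{r+1}$ has rank $K$. There the matrix $[e,\ J_{r+1}]$ has full column rank. The first row $\nu(u)$ of its pseudoinverse is smooth and satisfies $\nu e=1$ and $\nu J_{r+1}=0$. Take a smooth $\chi$, compactly supported in the ball, with $\int\chi=1$. Define
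$$\Lambda G=\chi\sum_{|\beta|\le r+1}\nu_\beta\,\partial^\beta(G/\rho).$$
Then $\Lambda(\rho\pi_z)=0$ for every $z$, and $\Lambda\rho=\chi$.

By the Leibniz rule, we can rewrite $\Lambda G=\sum_{|\beta|\le r+1}\partial^\beta(m_\beta G)$ with smooth $m_\beta$ supported in the support of $\chi$. Let $\iota=(1,0,\dots,0)$ and set
$$LG=\sum_\beta\frac{\partial^{\beta+\iota}(m_\beta G)}{\beta_1+1}=:\sum_{1\le|\alpha|\le r+2}\partial^\alpha(c_\alpha G).$$
Since $\partial^\alpha(u_1G)=u_1\partial^\alpha G+\alpha_1\partial^{\alpha-\iota}G$, we have
$$L(u_1G)-u_1LG=\Lambda G,\qquad\int LG=0.\tag{11}$$

**The two models** Put $\delta=c\sigma^{r+2}$. The first model has the given design and the noise density
$$k(u,t)=k_0(t)+\delta\sum_\alpha\sigma^{-|\alpha|}c_\alpha(u)\,\partial^\alpha k_0(t).$$
This integrates to one in $t$. For a small fixed $c$ and $\sigma\le1$, it lies between $k_0/2$ and $3k_0/2$ and satisfies A4. If $T_0$ denotes smoothing with $k_0$, integration by parts gives
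$$TG=T_0(G+\delta LG).\tag{12}$$

Let $\rho_{x'z}(u)=\rho(u)P(X=x',Z=z\mid U=u)$. The second model has noise density $k_0$, and its joint density for $(U,X,Z)$ is $(1+\delta L)\rho_{x'z}$. The change is confined to a compact set on which every $\rho_{x'z}$ is positive, and it preserves total mass. Hence A3 holds for small $\sigma$.

In both models, generate $Y(x)\in\{-CR,CR\}$ from $U$ alone with mean $CU_1$, and set the other potential outcomes to zero.

**Comparison** By (12), the laws of $(W,X,Z)$ agree. On $\{X=x,Z=z\}$, the density of $W$ weighted by $Y$ equals
$$C\,T_0\big((1+\delta L)(u_1\rho\pi_z)\big)\quad\text{and}\quad C\,T_0\big(u_1(1+\delta L)(\rho\pi_z)\big)$$
in the first and second models, respectively. These agree by (11), because $\Lambda(\rho\pi_z)=0$. Since $Y$ takes two values on $\{X=x\}$, the full observed laws agree.

Finally, the second target minus the first is
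$$C\delta\int u_1L\rho=-C\delta\int\Lambda\rho=-C\delta.\qquad\blacksquare$$

### B.5 Proofs of Corollaries 1 and 2

**Corollary 1** Let the log-odds of $Z_i=1$ be $\alpha_i+\beta_iu$, and let those of $X=x$ be $\gamma_0+\gamma u$ with $\gamma\ne0$. Put $\beta_z=\sum_iz_i\beta_i$. For positive constants $c_z$,
$$\pi_z(u)=\frac{c_ze^{\beta_zu}}{\varphi(u)},\qquad\varphi(u)=(1+e^{-\gamma_0-\gamma u})\prod_i(1+e^{\alpha_i+\beta_iu}).$$
Here $K=2^n$ and $r=K-1$. The Wronskian $\det J_r$ is a nonvanishing function times the Vandermonde determinant of the distinct numbers $\beta_z$, so it has no zeros.

The function $\varphi$ is a positive combination of exponentials with exponents $\beta_z$ and $\beta_z-\gamma$. At least one of the latter lies outside $\{\beta_z\}$. Hence $1,\pi_1,\dots,\pi_K$ are linearly independent. They are analytic, so A5 holds and their Wronskian $\det J'_{r+1}$ has only isolated zeros. Theorem 2(a) applies. $\blacksquare$

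**Corollary 2** A1 and $I(U;Z\mid W,x)=0$ give
$$P(z\mid U,x)=P(z\mid U,W,x)=P(z\mid W,x)\quad\text{almost surely.}$$
Since $k>0$, the law of $(U,W)$ given $x$ is equivalent to a product measure. Both outer expressions are therefore constant, and $Z$ is independent of $(U,W,Y)$ given $X=x$.

Now discard $Z$. Theorem 2(a), with $K=1$ and $r=0$, gives optimal error $\asymp C\sigma^2$. The upper bound remains valid when $Z$ is observed. By the independence just shown, the two models in the lower bound of Appendix B.2 also remain indistinguishable when $Z$ is observed. $\blacksquare$
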